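# ON A PRODUCT LAW FOR THE ERRORS OF CONJUGATE GRADIENTS WITH LIMITED MEMORY PRECONDITIONERS AND MULTIPLE RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limited memory preconditioner (LMP) uses the vectors of one conjugate gradient (CG) run to accelerate later runs with the same symmetric positive definite matrix. We study how much it gains, in exact arithmetic. Suppose that the first-level preconditioned matrix has simple eigenvalues, that all search directions are kept, and that each run starts from the Galerkin approximation on the stored vectors. We prove that, for any $m$ right-hand sides, the product of the $m$ relative errors is at most the worst-case error of one uninterrupted CG run with the same total number of iterations, up to a factor per system that is polynomial in the condition number and the inverse relative eigenvalue gap. For Gaussian data the reverse inequality holds with high probability, up to a factor per system that is polynomial in the order and the condition number of the original matrix. For tolerances that are small compared with the inverses of these factors, $m$ unrelated systems at tolerance $\varepsilon$ thus cost about as much as one system at tolerance $\varepsilon^m$. The upper bound extends to spectra whose clusters are enclosed in intervals, and the Ritz vectors belonging to these intervals may then be discarded.

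**Key words.** preconditioners, conjugate gradient, limited memory, multiple right-hand sides, superlinear convergence

**AMS subject classifications.** 65F08, 65F10, 41A10, 31A15

## 1. Introduction.

Let $A$ and $M$ be symmetric positive definite matrices of order $n\ge2$, where $M$ is a first-level preconditioner for $A$, and let $\Lambda$ be the spectrum of $MA$. For a compact set $\Sigma\subset(0,\infty)$, define

$$\rho_k(\Sigma)=\min\Big\{\max_{x\in\Sigma}|\phi(x)|\ :\ \phi\text{ a polynomial},\ \deg\phi\le k,\ \phi(0)=1\Big\},$$

and let $\mathrm{it}(\Sigma,\varepsilon)$ be the least $k\ge0$ with $\rho_k(\Sigma)\le\varepsilon$. In $k$ iterations, the preconditioned conjugate gradient (CG) method multiplies the $A$-norm of the error by at most $\rho_k(\Lambda)$, and for each $k$ some right-hand side attains this bound [9]. We call $k\mapsto\rho_k(\Lambda)$ the *convergence curve*. It typically starts slowly and then steepens [2, 22].

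For right-hand sides that arrive in sequence, Gratton, Sartenaer and Tshimanga [8] improve $M$ by the *limited memory preconditioner* (LMP)

$$\mathcal L(M,S)=\big[I-S(S^TAS)^{-1}S^TA\big]M\big[I-AS(S^TAS)^{-1}S^T\big]+S(S^TAS)^{-1}S^T. \tag{1.1}$$

The columns of $S$ may be search directions of an earlier run, which gives the quasi-Newton-LMP of [11], or Ritz vectors, which gives the Ritz-LMP. The two coincide when all the vectors are kept [8, Theorem 3.6].

The experiments in [8, Section 3.4] record the cost of a second, unrelated system as a function of the length of the first run. The interlacing theory of that paper does not predict this cost. We are therefore led to the following question: *when a new right-hand side arrives, at which point of the convergence curve does the LMP place CG?* We study it for any number of systems, applying (1.1) recursively as in [21].

DEFINITION 1.1. *Let $b_1,b_2,\dots$ be nonzero vectors and let $H_0=M$. In an* LMP sequence, *run $j$ performs $k_j\ge0$ iterations of CG on $Ax=b_j$ with preconditioner $H_{j-1}$, and stops at the latest when it finds the solution. One then chooses a possibly empty matrix $S_j$ of full column rank, with range in the span of the $k_j$ search directions, and sets $H_j=\mathcal L(H_{j-1},S_j)$.*

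*The sequence is* complete *if the range of each $S_j$ is the whole span. It has* zero starts *if every run starts from $0$. It has* projected starts *if run $j$ starts from $S(S^TAS)^{-1}S^Tb_j$, where $S=[S_1,\dots,S_{j-1}]$.*

Let $x_j^*=A^{-1}b_j$ and let $\tilde x_j$ be the last iterate of run $j$. We write

$$\eta_j=\frac{\|x_j^*-\tilde x_j\|_A}{\|x_j^*\|_A},\qquad N=N_m=k_1+\dots+k_m .$$

Suppose that $MA$ has simple eigenvalues $\sigma_1<\dots<\sigma_n$, and put $\kappa=\sigma_n/\sigma_1$ and $\gamma=\min_i(1-\sigma_i/\sigma_{i+1})$. For complete sequences with projected starts, we prove that

$$\tau^2\big(4n^{3/2}\sqrt{\kappa(A)}\big)^{-m}\rho_N(\Lambda)\ \le\ \eta_1\eta_2\cdots\eta_m\ \le\ (1+\log\kappa)\Big(\frac{2\sqrt\kappa}{\gamma}\Big)^m\rho_N(\Lambda), \tag{1.2}$$

where $\kappa(A)$ is the condition number of $A$. The upper bound holds for all right-hand sides. The lower bound holds with probability at least $1-\tau$ for independent standard Gaussian ones.

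The factors in (1.2) do not depend on the lengths of the runs. Up to these factors, the answer to our question is that *CG resumes the convergence curve where the previous run left it*, although the right-hand side is new. For a common tolerance $\varepsilon$, this is informative when $\log(1/\varepsilon)$ is large compared with the logarithms of the factors per system.

The reuse of Krylov spaces has a long history; see [6, 7, 16, 17, 19] and the survey [18]. With projected starts, (1.1) yields the iterates of deflated CG [12], so our results also apply to that method. Chan and Wan [4] explain why later systems inherit fast convergence from a seed system, through the convergence of extreme Ritz pairs. The other estimates known to us use the condition number of the deflated matrix [6, 17], the distance from the stored space to an invariant subspace [14], or exact eigenpairs of a reference matrix [5]. Estimate (1.2) assumes nothing about the quality of the stored vectors and follows the whole convergence curve from both sides. We know of no earlier result of this form.

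Our proof multiplies ratios of characteristic polynomials of Jacobi matrices from which leading rows and columns have been removed. This device comes from the step-by-step sum rules of Killip and Simon [10]. Here the Jacobi matrix changes with each right-hand side, but the ratios still telescope.

Section 2 proves (1.2) and extends the upper bound to clustered spectra. Section 3 shows which Ritz vectors may be discarded, compares the LMP with block CG, and works out an example. Section 4 concludes. Arithmetic is exact throughout.

## 2. General properties.

We work in the variables $A^{1/2}x$, in which the $A$-norm is Euclidean. Consider a run with preconditioner $H$, and put $K=A^{1/2}HA^{1/2}$ and $e=A^{1/2}(x^*-x_0)$. The first $k$ search directions span

$$V_k=\mathrm{span}(Ke,\dots,K^ke),$$

and the error $f_k$ is the shortest vector of $e+V_k$. If $P$ is the orthogonal projector onto $W=A^{1/2}\,\mathrm{range}(S)$, then

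$$A^{1/2}\mathcal L(H,S)A^{1/2}=P+(I-P)K(I-P). \tag{2.1}$$

For a positive definite operator $K$ on a space $X$ and a subspace $W\subset X$, let $K_{[W]}$ be the compression of $K$ to the orthogonal complement $X\ominus W$. We also write

$$\chi(K;z)=\det(I-zK^{-1}),$$

with $\chi=1$ on the zero space.

Put $W_j=A^{1/2}\,\mathrm{range}(S_j)$, $X_0=\mathbb R^n$ and $K_0=A^{1/2}MA^{1/2}$. Define

$$\begin{aligned}
X_j&=X_{j-1}\ominus W_j, & K_j&=(K_{j-1})_{[W_j]} &&\text{for projected starts},\\
X_j&=\mathbb R^n, & K_j&=I_{W_j}\oplus(K_{j-1})_{[W_j]} &&\text{for zero starts}.
\end{aligned}\tag{2.2}$$

By (2.1) and induction, run $j$ is a CG run for $K_{j-1}$ on $X_{j-1}$. Its initial error is the orthogonal projection of $y_j=A^{1/2}x_j^*$ onto $X_{j-1}$.

### 2.1. The effect of one run on the characteristic polynomial.

Let $\mathcal C$ be the class of finite sums

$$G(z)=\sum_i\frac{a_i}{1-z/\mu_i},\qquad \mu_i>0,\quad a_i\in\mathbb R,\quad \sum_i|a_i|\le1 .$$

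By the Cauchy–Schwarz inequality, $\mathcal C$ contains $u^T(I-zK^{-1})^{-1}v$ whenever $\|u\|\,\|v\|\le1$. The distance from $1$ to the line $\mathbb Rz$ is $|\mathrm{Im}\,z|/|z|$, so

$$\max(1,|G(z)|)\le |z|/|\mathrm{Im}\,z|\qquad\text{for } G\in\mathcal C. \tag{2.3}$$

Inequalities between rational functions are understood away from their poles. We denote by $\bar\eta_j\ge\eta_j$ the relative error of run $j$ one iteration before its end, with $\bar\eta_j=1$ if $k_j=0$.

LEMMA 2.1. *Let $K=K_{j-1}$ have condition number at most $\kappa$, and let $V=V_{k_j}$ be the space generated by run $j$. Then $\chi(K_{[V]};z)/\chi(K;z)$ has only simple poles, and there is $G\in\mathcal C$ such that*

$$\left|\frac{\chi(K_{[V]};z)}{\chi(K;z)}\right|\le\frac{\sqrt\kappa}{\bar\eta_j}\max(1,|G(z)|).$$

*Proof.* Write $k=k_j$. For $k=0$ the ratio is $1$, so let $k\ge1$. Since $f_{k-1}\ne0$, the space $V$ has dimension $k$. Extend its Lanczos basis $q_1=Ke/\|Ke\|,q_2,\dots,q_k$ to an orthonormal basis of $X_{j-1}$ in which $K$ is tridiagonal. The first $k-1$ off-diagonal entries $\beta_i$ are nonzero, and the block after row $k$ represents $K_{[V]}$. Cramer's rule gives

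$$q_k^T(K-zI)^{-1}q_1=(-1)^{k-1}\beta_1\cdots\beta_{k-1}\,\frac{\det(K_{[V]}-zI)}{\det(K-zI)} .$$

Since $(K-zI)^{-1}Ke=(I-zK^{-1})^{-1}e$, dividing by the nonzero value at $z=0$ yields

$$\frac{\chi(K_{[V]};z)}{\chi(K;z)}=\frac{G(z)}{G(0)},\qquad G(z)=\frac{q_k^T(I-zK^{-1})^{-1}e}{\|y_j\|}\in\mathcal C .$$

It remains to bound $|G(0)|$ from below. Since $Kf_{k-1}\in V$,

$$\|f_k\|\le\min_t\|(I-tK)f_{k-1}\|\le\frac{\kappa-1}{\kappa+1}\|f_{k-1}\| .$$

Hence

$$(q_k^Te)^2=\|f_{k-1}\|^2-\|f_k\|^2\ge\frac{4\kappa}{(\kappa+1)^2}\|f_{k-1}\|^2\ge\frac{\|f_{k-1}\|^2}{\kappa},$$

that is, $|G(0)|\ge\bar\eta_j/\sqrt\kappa$. □

### 2.2. From rational functions to the convergence curve.

First-level preconditioners often create clusters of eigenvalues. We allow for them by covering parts of the spectrum with intervals.

DEFINITION 2.2. *An* enclosure *with resolution $\gamma\in(0,1)$ is a set $\Sigma=E\cup Z$ with $\Lambda\subset\Sigma\subset(0,\infty)$, where*

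1. *$E$ is a union of $p\ge0$ disjoint intervals $[\alpha,\beta]$, each with $\beta-\alpha\ge\gamma\beta$;*
2. *$Z$ consists of $r\ge0$ points outside $E$, none of which is a multiple eigenvalue of $MA$;*
3. *$|x-\zeta|\ge\gamma\zeta$ for all $\zeta\in Z$ and $x\in\Sigma\setminus\{\zeta\}$.*

*We write $\sigma_-=\min\Sigma$, $\sigma_+=\max\Sigma$ and $\kappa=\sigma_+/\sigma_-$.*

No condition is placed on the number, spacing or multiplicity of the eigenvalues in $E$. A simple spectrum is its own enclosure, with $p=0$ and with $\gamma$ as in Section 1.

We shall use three classical facts. The first two concern the equilibrium measure $\omega$ of a finite union $E'$ of disjoint nondegenerate compact intervals [15, Chapters 3 and 4]. The third is Boole's identity [3].

- **(F1)** For all $a\in\mathbb C$, $\int\log|w-a|\,d\omega(w)\ge\log\mathrm{cap}(E')$, with equality for $a\in E'$.
- **(F2)** On each interval of $E'$, the measure $\omega$ is at most the arcsine probability measure of that interval.
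- **(F3)** For $a_i>0$, $s_i\in\mathbb R$ and $t>0$, the set $\{w\in\mathbb R:|\sum_i a_i/(w-s_i)|>t\}$ has length $2\sum_ia_i/t$.

LEMMA 2.3. *Let $\Sigma$ be an enclosure and $N\ge1$. Let $F$ be a rational function with $F(0)=1$ and $F(z)=O(z^{-N})$ at infinity, whose poles lie in $\Sigma$ and are at most simple on $Z$. Suppose that, for some $B>0$ and $G_1,\dots,G_d\in\mathcal C$,*

$$|F(z)|\le B\prod_{i=1}^d\max(1,|G_i(z)|)\qquad\text{for }|z|\le2\sigma_+ .$$

*Then*

$$1\le B\,\rho_{N-1}(\Sigma)\cdot\begin{cases}r\gamma\,(2/\gamma)^d&\text{if }p=0,\\ (2r+1)(30p^2/\gamma)^d&\text{if }p\ge1.\end{cases}$$

*Proof.* We first bound the residues on $Z$. For $\zeta\in Z$, the function $(1-z/\zeta)F(z)$ is analytic in $|z-\zeta|<\gamma\zeta$. Let $c_\zeta$ be its value at $\zeta$. On the circle $z=\zeta(1+te^{i\psi})$ with $t<\gamma$, the mean of

$$\log\frac{|z|}{|\mathrm{Im}\,z|}=\log\frac{|1+te^{i\psi}|}{t|\sin\psi|}$$

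is $\log(2/t)$. Jensen's formula and (2.3) therefore give $|c_\zeta|\le tB(2/t)^d$. Letting $t\to\gamma$, we obtain

$$|c_\zeta|\le\gamma B(2/\gamma)^d. \tag{2.4}$$

Let $\phi$ be a polynomial attaining $\rho=\rho_{N-1}(\Sigma)$, and put

$$\Phi(z)=\phi(z)F(z)-\sum_{\zeta\in Z}\frac{c_\zeta\,\phi(\zeta)}{1-z/\zeta}.$$

This function vanishes at infinity and has all its poles in $E$. Evaluating at $0$ gives

$$1\le|\Phi(0)|+r\gamma B(2/\gamma)^d\rho. \tag{2.5}$$

If $p=0$, then $\Phi\equiv0$ and the proof is complete.

Let $p\ge1$ and $t_0=4p^2/\gamma$. For $x\in E$ and $\zeta\in Z$ we have $|1-x/\zeta|\ge\gamma$, so (2.4) implies

$$|\Phi(x)|\le(r+1)B\rho\prod_{i=1}^d\max(t_0,|G_i(x)|). \tag{2.6}$$

Let $\omega$ be the equilibrium measure of $E'=\{1/x:x\in E\}$. We may assume that $\Phi(0)\ne0$. Then $\Phi(1/w)/\Phi(0)$ is a quotient of monic polynomials of equal degree, with all its poles in $E'$. By (F1),

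$$\log|\Phi(0)|\le\int\log|\Phi(1/w)|\,d\omega(w). \tag{2.7}$$

For $G\in\mathcal C$ we have $G(1/w)=w\,h(w)$, where $h(w)=\sum_ia_i/(w-1/\mu_i)$. Split $h=h_+-h_-$ according to the signs of the $a_i$, with total weights $a_+$ and $a_-$. Since $a_++a_-\le1$, the inequality $|h|>t$ implies $|h_+|>a_+t$ or $|h_-|>a_-t$. By (F3), the set where $|h|>t$ has length at most $4/t$.

An interval $[1/\beta,1/\alpha]$ of $E'$ has length at least $\gamma/\alpha$, and on it $|G(1/w)|>t$ implies $|h(w)|>\alpha t$. Thus $|G(1/w)|>t$ on at most a fraction $4/(\gamma t)$ of this interval. A set filling a fraction $s\le1$ of an interval has arcsine measure at most $\frac2\pi\arccos(1-s)\le\sqrt s$. Summing over the $p$ intervals and using (F2), we find

$$\omega\{w:|G(1/w)|>t\}\le\sqrt{t_0/t}\qquad\text{for } t\ge t_0 .$$

Consequently,

$$\int\log\max(t_0,|G(1/w)|)\,d\omega\le\log t_0+\int_{t_0}^\infty\sqrt{t_0/t}\,\frac{dt}t=\log t_0+2 .$$

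As $4\exp(2)<30$, (2.6) and (2.7) give $|\Phi(0)|\le(r+1)B\rho\,(30p^2/\gamma)^d$. The result follows from (2.5). □

### 2.3. An upper bound for all right-hand sides.

We can now prove the main result. The right-hand sides and the run lengths are arbitrary, and they may depend on all earlier computations.

THEOREM 2.4. *Consider a complete LMP sequence in one of the following situations.*

*(a) The eigenvalues of $MA$ are simple, $\Sigma=\Lambda$, and the starts are projected. Put $C=n\gamma$ and $\Gamma=2\sqrt\kappa/\gamma$.*

*(b) The set $\Sigma$ is an enclosure with $p\ge1$. Either the starts are projected, or they are zero and $1\in E$. Put $C=2r+1$ and $\Gamma=30p^2\sqrt\kappa/\gamma$.*

*Then, for every $m\ge1$,*

$$\eta_1\cdots\eta_m\le C\,\Gamma^m\rho_N(\Sigma). \tag{2.8}$$

*If each run $j$ stops at its first iterate with relative error at most $\varepsilon_j\in(0,1)$, then*

$$N\le\mathrm{it}\Big(\Sigma,\ \frac{\varepsilon_1\cdots\varepsilon_m}{C\,\Gamma^m}\Big). \tag{2.9}$$

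*Proof.* By (2.2), every $K_j$ has its spectrum in $[\sigma_-,\sigma_+]$. Put

$$F_j(z)=\frac{\chi((K_{j-1})_{[W_j]};z)}{\chi(K_{j-1};z)},\qquad F=F_1\cdots F_m .$$

Then $F(0)=1$ and $F(z)=O(z^{-N})$. By (2.2) the product telescopes:

$$F(z)=\frac{\chi(K_m;z)}{\chi(K_0;z)}\ \ \text{(projected starts)},\qquad F(z)=\frac{\chi(K_m;z)}{(1-z)^N\chi(K_0;z)}\ \ \text{(zero starts)}.$$

In both cases the poles of $F$ lie in $\Sigma$ and are at most simple on $Z$. If $N\ge1$, Lemma 2.1 allows us to apply Lemma 2.3 with $d=m$ and $B=\kappa^{m/2}/(\bar\eta_1\cdots\bar\eta_m)$. This gives

$$\bar\eta_1\cdots\bar\eta_m\le C\,\Gamma^m\rho_{N-1}(\Sigma). \tag{2.10}$$

Inequality (2.8) is trivial if $\eta_m=0$. Otherwise, prolong run $m$ by one iteration, apply (2.10) to the prolonged sequence, and use $\eta_j\le\bar\eta_j$ for $j<m$.

Under the stopping rule we have $\bar\eta_j>\varepsilon_j$ for every $j$. If $N\ge1$, (2.10) then gives $\rho_{N-1}(\Sigma)>\varepsilon_1\cdots\varepsilon_m/(C\Gamma^m)$, which is (2.9). For $N=0$ there is nothing to prove. □

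In case (a), $\log(\sigma_{i+1}/\sigma_i)\ge\gamma$ for each $i$. Hence $C\le1+\log\kappa$, which gives the upper bound in (1.2). Case (b) covers the setting that motivates [8], a large cluster at $1$ with some outliers, provided the outliers are simple or are themselves covered by intervals. Its constants do not involve $n$.

Zero starts can also be used in case (a) if $M$ is scaled so that $\sigma_1\le1\le\sigma_n$. Each $F_j$ has simple poles, so $(1-z)^mF(z)$ has no pole at $1$. Moreover, $|1-z|\le3\kappa$ for $|z|\le2\sigma_n$. The same proof, applied to this function, gives

$$\eta_1\cdots\eta_m\le C(3\kappa\Gamma)^m\rho_{N-m}(\Lambda)\qquad\text{for }N\ge m .$$

Some dependence on the gap is necessary, because one run treats a tight cluster as a single eigenvalue while several runs do not. The factor $C\Gamma^m$ in case (a) is of order $\gamma^{1-m}$, and we now show that this exponent is optimal.

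PROPOSITION 2.5. *Let $m\ge2$, $M=I$ and $A=\mathrm{diag}(1,1+h,\dots,1+(m-1)h,\,2)$. There is $c_m>0$ such that, for all sufficiently small $h>0$, some complete LMP sequence with projected starts and $k_1=\dots=k_m=1$ satisfies*

$$\eta_1\cdots\eta_m\ge c_m\,h^{1-m}\rho_m(\Lambda).$$

*Proof.* Let $a$ and $b$ be the smallest and largest eigenvalues of $K_{j-1}$, so that $1\le a\le b\le2$. Choose $y_j=u+v$, where $u$ and $v$ are corresponding orthonormal eigenvectors. One iteration leaves an error proportional to $bu-av\in X_j$, with

$$\eta_j=\frac{b-a}{\sqrt{2(a^2+b^2)}}\ge\frac{b-a}4 .$$

The Rayleigh quotient of $bu-av$ is $a+(b-a)a^2/(a^2+b^2)\ge1+(b-1)/5$. By induction, $b\ge1+5^{1-j}$ in run $j$, while $a\le1+(j-1)h$ by interlacing. The product $\eta_1\cdots\eta_m$ thus stays bounded away from zero as $h\to0$. On the other hand, the polynomial vanishing at all eigenvalues except $1$ shows that $\rho_m(\Lambda)\le(m-1)!\,h^{m-1}$. □

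### 2.4. A lower bound.

The reverse inequality needs no assumption on the spectrum, and it holds for a wider class of updates. With zero starts, we allow $H_j$ to be any symmetric positive definite matrix such that

$$\mathrm{range}(H_j-H_{j-1})\subset\mathrm{span}\{(H_{j-1}A)^iH_{j-1}b_j:\ 0\le i\le k_j\}. \tag{2.11}$$

By (2.1), every LMP sequence with zero starts satisfies (2.11). So does the spectral-LMP of [8] when it is formed from Ritz pairs, converged or not.

The proof rests on two standard observations. Restarting from the last residual does not leave the original Krylov sequence, and a random vector has no very small component in a fixed eigenbasis.

THEOREM 2.6. *Consider an LMP sequence with projected starts, complete or not, or a sequence with zero starts that satisfies (2.11).*

*(a) Suppose that the $b_j$, or the $x_j^*$, are independent standard Gaussian vectors, and that the length of run $j$ and the update after it are determined by $b_1,\dots,b_j$. Put $\Gamma_A=4n^{3/2}\sqrt{\kappa(A)}$ and let $0<\tau<1$. With probability at least $1-\tau$,*

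$$\eta_1\cdots\eta_m\ge\tau^2\,\Gamma_A^{-m}\rho_{N_m}(\Lambda)\qquad\text{for all }m\ge1 .$$

*(b) For prescribed $k_1,\dots,k_m$ with $\rho_N(\Lambda)>0$, there are right-hand sides for which $\eta_1\cdots\eta_m\ge\rho_N(\Lambda)$.*

*Proof.* Let $e$, $V_i$ and $f_i$ refer to run $j$, continued indefinitely, and let $k=k_j$. In both settings, $f_k\in X_j$ and

$$K_jx-K_{j-1}x\in V_{k+1}\qquad\text{for }x\in X_j .$$

Since $f_k\in e+V_k$, induction gives $K_j^if_k\in V_{k+i}$ for $i\ge1$. Therefore

$$\phi(K_j)f_k\in e+V_{k+t}\qquad\text{if }\deg\phi\le t\text{ and }\phi(0)=1. \tag{2.12}$$

Let $\Lambda_j$ be the spectrum of $K_j$, with $\rho_t(\emptyset)=0$. Fix an orthonormal eigenbasis $(u_i)$ of $K_{j-1}$ and put $\delta_j=\min_i|u_i^Ty_j|/\|y_j\|$, with $\delta_j=1$ if $X_{j-1}=\{0\}$. Since $u_i^Te=u_i^Ty_j$, (2.12) implies

$$\rho_t(\Lambda_j)\,\|f_k\|\ge\|f_{k+t}\|\ge\delta_j\|y_j\|\,\rho_{k+t}(\Lambda_{j-1}).$$

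In other words, $\eta_j\,\rho_t(\Lambda_j)\ge\delta_j\,\rho_{k_j+t}(\Lambda_{j-1})$. Chaining these inequalities, with $t=N_m-N_j$, gives

$$\eta_1\cdots\eta_m\ge\delta_1\cdots\delta_m\,\rho_{N_m}(\Lambda). \tag{2.13}$$

In case (a), $y_j=A^{\pm1/2}g$, where $g$ is standard Gaussian and independent of the earlier runs. For a unit vector $v$ we have $\Pr(|v^Tg|\le s\|g\|)\le s\sqrt n$. Indeed, this probability is $\frac2\pi\arcsin s$ for $n=2$ and $s\le1$, and the density of $v^Tg/\|g\|$ is at most $\sqrt{n/(2\pi)}$ for $n\ge3$. Moreover,

$$\frac{|u_i^Ty_j|}{\|y_j\|}\ge\frac1{\sqrt{\kappa(A)}}\,\frac{|v_i^Tg|}{\|g\|},\qquad v_i=\frac{A^{\pm1/2}u_i}{\|A^{\pm1/2}u_i\|}.$$

A union bound shows that $\xi_j=\Gamma_A\delta_j/4$ satisfies $\Pr(\xi_j\le s)\le s$, conditionally on the earlier runs. The conditional mean of $\xi_j^{-1/2}$ is then at most $2$. Hence $\prod_{j\le m}(\Gamma_A\delta_j)^{-1/2}$ is a nonnegative supermartingale starting from $1$. By the maximal inequality, it stays below $1/\tau$ with probability at least $1-\tau$. Together with (2.13), this proves (a).

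For (b), choose $b_1$ so that $N$ uninterrupted iterations have relative error $\rho_N(\Lambda)$ [9], and let $b_{j+1}$ be the final residual of run $j$. Each run then starts with the final error of the previous one. Let $e$ and $V_i$ now refer to the first run. The argument for (2.12) shows inductively that the final error of run $j$ lies in $e+V_{N_j}$ and that $(K_j-K_0)X_j\subset V_{N_j+1}$. All errors thus have norm at least $\rho_N(\Lambda)\|e\|$, and the product of the $\eta_j$ telescopes to the last error norm divided by $\|e\|$. □

Combining the two theorems gives the law in terms of iteration counts.

COROLLARY 2.7. *Under the assumptions of Theorems 2.4(a) and 2.6(a), let every run stop at its first iterate with relative error at most $\varepsilon\in(0,1)$. With probability at least $1-\tau$, for all $m\ge1$,*

$$\mathrm{it}\big(\Lambda,\ (\Gamma_A\varepsilon)^m/\tau^2\big)\ \le\ N_m\ \le\ \mathrm{it}\big(\Lambda,\ (\varepsilon/\Gamma)^m/C\big).$$

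*Proof.* The upper bound is (2.9). The lower bound follows from Theorem 2.6(a) and $\eta_j\le\varepsilon$. □

## 3. Implementation considerations.

A complete sequence stores one column per iteration. We first show that far fewer columns can suffice when the enclosure contains intervals. We then turn to block CG and to an explicit example.

### 3.1. The Ritz-LMP with selected vectors.

A *Ritz pair* of run $j$ is a pair $(\theta,s)$ such that $s\ne0$ lies in the span of the search directions and $As-\theta H_{j-1}^{-1}s$ is orthogonal to that span. These are the pairs supplied by the Lanczos matrix of the run. In the notation of Lemma 2.1, $A^{1/2}s$ is an eigenvector, with eigenvalue $1/\theta$, of the compression of $K^{-1}$ to $V$.

LEMMA 3.1. *Let $K=K_{j-1}$ have its spectrum in $[\sigma_-,\sigma_+]$, and let $V=V_{k_j}$. Let $W\subset V$ be spanned by the Ritz vectors with indices in a set $\mathcal R$, and let $\mathcal D$ be the set of the remaining indices. Then there are $G_1,G_2\in\mathcal C$ such that*

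$$\chi(K_{[W]};z)=\chi(K_{[V]};z)\Big(1-\frac z{\sigma_-}G_1(z)G_2(z)\Big)\prod_{i\in\mathcal D}\Big(1-\frac z{\theta_i}\Big). \tag{3.1}$$

*Moreover, on any half-line the eigenvalue counts of $K$ and of $\mathrm{diag}(\theta_i)_{i\in\mathcal R}\oplus K_{[W]}$ differ by at most one.*

*Proof.* Let $f$ be the final error of the run. Then $f\perp V$ and $K^{-1}V\subset V+\mathrm{span}(f)$. In an orthonormal basis that begins with the Ritz vectors,

$$K^{-1}=\begin{pmatrix}\Theta^{-1}&c\,g^T\\ g\,c^T&D\end{pmatrix},\qquad\Theta=\mathrm{diag}(\theta_i),$$

where $g$ represents $f/\|f\|$. If $f=0$, we take $g=0$ and $c=0$.

The inverse of a principal block of $K$ is the corresponding Schur complement of $K^{-1}$. Thus $K_{[V]}^{-1}=D-(\sum_ic_i^2\theta_i)gg^T$. Positive definiteness of this matrix gives $\sum_ic_i^2\theta_i\le1/\sigma_-$. Likewise,

$$K_{[W]}^{-1}=\begin{pmatrix}\Theta_{\mathcal D}^{-1}&c_{\mathcal D}\,g^T\\ g\,c_{\mathcal D}^T&K_{[V]}^{-1}+\big(\sum_{i\in\mathcal D}c_i^2\theta_i\big)gg^T\end{pmatrix}.$$

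Eliminating the first block of $I-zK_{[W]}^{-1}$ leaves

$$I-zK_{[V]}^{-1}-z\Big(\sum_{i\in\mathcal D}\frac{c_i^2\theta_i}{1-z/\theta_i}\Big)gg^T .$$

The formula for the determinant of a rank-one update now gives (3.1), with

$$G_1(z)=\sigma_-\sum_{i\in\mathcal D}\frac{c_i^2\theta_i}{1-z/\theta_i},\qquad G_2(z)=g^T(I-zK_{[V]}^{-1})^{-1}g .$$

Finally, with $g$ padded by zeros, the difference $K^{-1}-(\Theta_{\mathcal R}^{-1}\oplus K_{[W]}^{-1})$ has the form $xg^T+gx^T$. It has at most one positive and one negative eigenvalue, so the last assertion follows from Weyl's inequalities. □

THEOREM 3.2. *Let $\Sigma$, the starts, $C$ and $\Gamma$ be as in Theorem 2.4(b). Let each $S_j$ consist only of the Ritz vectors of run $j$ whose Ritz values lie outside $E$. Then (2.8) and (2.9) hold with $\Gamma$ replaced by $3\Gamma^3$, and $S_1,\dots,S_m$ have at most $r+2pm$ columns in total.*

*Proof.* Let $\mathcal D_j$ index the Ritz values discarded in run $j$, and put

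$$F_j(z)=\frac{\chi((K_{j-1})_{[W_j]};z)}{\chi(K_{j-1};z)\prod_{i\in\mathcal D_j}(1-z/\theta_i)} .$$

Then $F_j(0)=1$ and $F_j(z)=O(z^{-k_j})$. In the product $F=F_1\cdots F_m$, the characteristic polynomials telescope as before. The only new poles are discarded Ritz values, and these lie in $E$.

For $|z|\le2\sigma_+$,

$$\Big|1-\frac z{\sigma_-}G_1G_2\Big|\le3\kappa\max(1,|G_1|)\max(1,|G_2|).$$

By Lemmas 2.1 and 3.1, Lemma 2.3 applies with $d=3m$ and $B=(3\kappa^{3/2})^m/(\bar\eta_1\cdots\bar\eta_m)$. This gives (2.10) with $3\Gamma^3$ in place of $\Gamma$, and both bounds follow as in Theorem 2.4.

Let $\nu_j$ be the number of eigenvalues of $K_j$ outside $E$, and let $\ell_j$ be the number of columns of $S_j$. The complement of $E$ consists of two half-lines and $p-1$ bounded intervals. Any eigenvalues created at $1$ by (2.2) lie in $E$. The last assertion of Lemma 3.1 therefore gives $\ell_j+\nu_j\le\nu_{j-1}+2p$. Summing over $j$ and using $\nu_0\le r$ completes the proof. □

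The retained Ritz pairs need not have converged, and the bound on their number is independent of $n$ and of the tolerances. Every single-system estimate obtained from a polynomial that is small on $\Sigma$, such as those of [1], therefore transfers to the whole sequence through (2.9), with $3\Gamma^3$ in place of $\Gamma$.

### 3.2. A comparison with block CG.

If all $m$ right-hand sides are known in advance, one may use block CG [13]. After $k$ iterations, that is, $mk$ products with $A$, it minimizes each error over the sum of the $m$ Krylov spaces. The next result shows that, in the worst case, block CG is limited by the same curve, up to one iteration and one explicit factor per system.

PROPOSITION 3.3. *Let $\kappa=\max\Lambda/\min\Lambda$. For all $m\ge1$ and $k\ge0$ there are $m$ right-hand sides for which $k$ iterations of block CG, preconditioned by $M$ and started from zero, give*

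$$\eta_1\cdots\eta_m\ge\big((k+1)\kappa\big)^{-m}\rho_{mk+m-1}(\Lambda).$$

*Proof.* For a finite set $T\subset\Lambda$ and $t\in T$, put $\pi_T(t)=\prod_{s\in T\setminus\{t\}}|1-t/s|$. We use the following results of [9]. If $|T|=q+1$, then

$$\rho_q(T)=\Big(\sum_{t\in T}\frac1{\pi_T(t)}\Big)^{-1},$$

and CG attains this value for an initial error in the span of eigenvectors belonging to $T$. If $\rho_q(\Lambda)>0$, then $\rho_q(\Lambda)=\rho_q(T)$ for some such $T$.

We may assume that $\rho=\rho_{mk+m-1}(\Lambda)>0$. Take such a set $T$, with $m(k+1)$ points, so that $\pi_T\ge\rho$ on $T$. Deal its points cyclically, in increasing order, into sets $T_1,\dots,T_m$.

Fix $t\in T_j$. On each side of $t$, the quantity $|1-t/s|$ increases as $s$ moves away from $t$. Going outwards from $t$, group the points of $T$ by $m$. The largest factor in each full group belongs to a point of $T_j$. The factors left over on the right are at most $1$, and the fewer than $m$ factors left over on the left are at most $\kappa$. Hence $\rho\le\kappa^m\pi_{T_j}(t)^m$, and so

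$$\rho_k(T_j)\ge\frac{\rho^{1/m}}{(k+1)\kappa}.$$

Choose the $j$th right-hand side to attain $\rho_k(T_j)$. The $m$ initial errors lie in mutually orthogonal invariant subspaces of $K_0$, so block CG produces the same iterates as $m$ separate runs. Multiplying the $m$ bounds gives the result. □

### 3.3. Illustration with a constant matrix.

We return to the experiment of [8, Section 3.4], under the assumptions of Theorems 2.4(a) and 2.6(a). Perform $k$ iterations on the first system and $t$ on the second, where $k+t<n$. Use the two theorems with $m=1$ and $m=2$, together with $\eta_1\le\rho_k(\Lambda)$. With probability at least $1-\tau$,

$$\frac{\tau^2}{\Gamma_A^2}\,\frac{\rho_{k+t}(\Lambda)}{\rho_k(\Lambda)}\ \le\ \eta_2\ \le\ \frac{C\,\Gamma^2\Gamma_A}{\tau^2}\,\frac{\rho_{k+t}(\Lambda)}{\rho_k(\Lambda)} .$$

Up to factors independent of $k$ and $t$, the LMP thus replaces $\rho_t$ by $\rho_{k+t}/\rho_k$. Where the curve is geometric, it leaves the rate unchanged. Beyond these factors, all of its gain comes from the superlinearity of the curve.

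For equally spaced eigenvalues, a standard example of superlinear convergence [2], the gain can be computed explicitly.

PROPOSITION 3.4. *Let $M=I$ and let $A$ have eigenvalues $1,2,\dots,n$. Consider a complete LMP sequence with projected starts and independent standard Gaussian solutions, each run being stopped at tolerance $\varepsilon$. Let $n\to\infty$, with $L=\log(1/\varepsilon)$ satisfying $L/\log n\to\infty$ and $L/n\to0$. Then, for each fixed $j$, with probability tending to one,*

$$k_j=\big(\sqrt j-\sqrt{j-1}+o(1)\big)\sqrt{2nL}.$$

*Proof.* The discrete Chebyshev polynomials $t_i(x)=i!\,\Delta^i\big[\binom xi\binom{x-n}i\big]$, where $\Delta$ is the forward difference, are orthogonal on $\{0,\dots,n-1\}$. Their squared norms are $(n+i)!/\big((2i+1)(n-i-1)!\big)$ [20, Section 2.8], and the definition gives $|t_i(-1)|=(n+i)!/n!$.

Put $a_i=(n+i)!\,(n-i)!/n!^2$. Then $t_i(-1)^2/\|t_i\|^2=a_{i+1}-a_i$. Expanding in the polynomials $t_i(x-1)$, we obtain, for $N<n$,

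$$\rho_N(\Lambda)^2\ \le\ \min_{\substack{\deg\phi\le N\\ \phi(0)=1}}\ \sum_{x=1}^n\phi(x)^2=\frac1{a_{N+1}-1}\ \le\ n\,\rho_N(\Lambda)^2 .$$

For $N=o(n)$,

$$\log a_N=\sum_{i=1}^N\log\frac{n+i}{n+1-i}=(1+o(1))\frac{N^2}n .$$

Since $a_{N+1}\ge1+1/n$, it follows that $\log(1/\rho_N(\Lambda))=(1+o(1))N^2/(2n)+O(\log n)$.

Here $\kappa=\kappa(A)=n$ and $\gamma=1/n$. Take $\tau=1/n$ in Corollary 2.7. For fixed $j$, both tolerances appearing there equal $\exp(-jL+O(\log n))$. Hence $N_j=(1+o(1))\sqrt{2njL}$, and the result follows from $k_j=N_j-N_{j-1}$. □

In this regime the second, third and fourth systems cost asymptotically about 41%, 32% and 27% of the first.

## 4. Conclusion.

For simple spectra, complete LMP sequences with projected starts obey a product law. Up to explicit factors per system, the product of the relative errors is at most the worst-case error of a single run of the same total length, and for Gaussian data it is, with high probability, no smaller. The lower bound also applies to every preconditioner update of the form (2.11). When clusters are enclosed in intervals, the upper bound holds with the convergence curve of the enclosure. The Ritz-LMP satisfies that bound, with a larger factor, while storing only the Ritz vectors whose values fall outside the intervals.

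We have shown that the exponent of the gap is optimal for simple spectra. We make no such claim for the other constants, and the bounds lose their precision at loose tolerances. Rounding errors and matrices that change from one system to the next are not covered.

## REFERENCES

[1] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48:499–523, 1986.

[2] B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.*, 39:300–329, 2001.

[3] G. Boole. On the comparison of transcendents, with certain applications to the theory of definite integrals. *Philos. Trans. Roy. Soc. London*, 147:745–803, 1857.

[4] T. F. Chan and W. L. Wan. Analysis of projection methods for solving linear systems with multiple right-hand sides. *SIAM J. Sci. Comput.*, 18:1698–1721, 1997.

[5] Y. Diouane, S. Gürol, O. Mouhtal, and D. Orban. Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems. arXiv:2610.28808, 2026.

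[6] J. Erhel and F. Guyomarc'h. An augmented conjugate gradient method for solving consecutive symmetric positive definite linear systems. *SIAM J. Matrix Anal. Appl.*, 21:1279–1299, 2000.

[7] P. Gosselet, C. Rey, and J. Pebrel. Total and selective reuse of Krylov subspaces for the resolution of sequences of nonlinear structural problems. arXiv:1301.7530, 2013.

[8] S. Gratton, A. Sartenaer, and J. Tshimanga. On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides. *SIAM J. Optim.*, 21:912–935, 2011. Section and theorem numbers refer to the preprint version.

[9] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 33:181–193, 1979.

[10] R. Killip and B. Simon. Sum rules for Jacobi matrices and their applications to spectral theory. *Ann. of Math.*, 158:253–321, 2003.

[11] J. L. Morales and J. Nocedal. Automatic preconditioning by limited memory quasi-Newton updating. *SIAM J. Optim.*, 10:1079–1096, 2000.

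[12] R. Nabben and C. Vuik. A comparison of deflation and the balancing preconditioner. *SIAM J. Sci. Comput.*, 27:1742–1759, 2006.

[13] D. P. O'Leary. The block conjugate gradient algorithm and related methods. *Linear Algebra Appl.*, 29:293–322, 1980.

[14] M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson, and S. Maiti. Recycling Krylov subspaces for sequences of linear systems. *SIAM J. Sci. Comput.*, 28:1651–1674, 2006.

[15] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, Cambridge, 1995.

[16] Y. Saad. On the Lanczos method for solving symmetric linear systems with several right-hand sides. *Math. Comp.*, 48:651–662, 1987.

[17] Y. Saad, M. Yeung, J. Erhel, and F. Guyomarc'h. A deflated version of the conjugate gradient algorithm. *SIAM J. Sci. Comput.*, 21:1909–1926, 2000.

[18] K. M. Soodhalter, E. de Sturler, and M. E. Kilmer. A survey of subspace recycling iterative methods. arXiv:2001.10347, 2020.

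[19] A. Stathopoulos and K. Orginos. Computing and deflating eigenvalues while solving multiple right-hand side linear systems with an application to quantum chromodynamics. *SIAM J. Sci. Comput.*, 32:439–462, 2010.

[20] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, Providence, fourth edition, 1975.

[21] J. Tshimanga, S. Gratton, A. T. Weaver, and A. Sartenaer. Limited-memory preconditioners, with application to incremental four-dimensional variational data assimilation. *Q. J. R. Meteorol. Soc.*, 134:751–769, 2008.

[22] A. van der Sluis and H. A. van der Vorst. The rate of convergence of conjugate gradients. *Numer. Math.*, 48:543–560, 1986.
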